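# Exact E-Value Thresholds under Lipschitz and General Continuity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An e-value with a regular null density can be compared with a threshold below $1/\alpha$. For $L$-Lipschitz densities with $L\ge4/9$, Shen et al. (2026) gave a valid threshold and showed that its excess over the optimum vanishes as $\alpha\to0$. We determine the optimal threshold and the unique least favorable density for every $\alpha\in(0,1)$ and every $L\ge2/9$, the full range in which the class is nonempty. The optimum is strictly below their threshold at every level. We then replace the Lipschitz condition by an arbitrary concave modulus of continuity. The worst-case expectation of any nonnegative piecewise affine function, including the worst-case type-I error, is the value of an explicit convex problem in two variables. We also give closed-form valid thresholds, which in the Lipschitz case are within $O(\alpha^{7/2})$ of the optimum. Applications include the exact worst-case FDR of step-up rules and optimal normalization of sequential updates.

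## 1 Introduction

E-values measure evidence through nonnegative statistics whose null expectation is at most one (Vovk and Wang, 2021; Ramdas and Wang, 2024). This one constraint supports false discovery rate (FDR) control under unknown dependence (Wang and Ramdas, 2022), and its conditional version supports sequential testing. The usual cutoff $1/\alpha$, however, is calibrated to a two-point null law, which any continuity assumption on the density excludes.

Shen et al. (2026, Theorems 3.3 and 3.4) proved that

$$T_\alpha^{(L)}=\frac1\alpha\left(1-\frac{\sqrt2\,(1-\alpha)^{3/2}}{3\sqrt L}\right)\tag{1}$$

is valid for $L$-Lipschitz null densities when $L\ge4/9$. Their sharpness construction places the optimal threshold between $T_\alpha^{(L)}-\sqrt{\alpha/L}$ and $T_\alpha^{(L)}$ for small $\alpha$. It does not identify the optimum at any fixed level. We therefore consider the following question.

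> *Given a bound on the variation of the null density, what is the smallest valid threshold at a given level?*

We answer it by bounding the contributions from the two sides of the threshold jointly. This is necessary because the least favorable Lipschitz density is positive at the threshold. Our contributions are as follows.

- We find the exact Lipschitz threshold and its unique extremal density for all feasible $L$ and all $\alpha$ (Theorem 3.1).
- We give an exact formula for worst-case expectations, and hence for thresholds, under any concave modulus of continuity (Theorem 3.4).
- We derive closed-form thresholds with explicit error bounds (Theorem 3.5). They show that (1) exceeds the optimum by $\sqrt{\alpha/L}-\Theta(\alpha^2)$, and they give sharp constants for Hölder densities (Corollary 3.6).
- We compute the worst-case FDR of every step-up rule and the best normalization of piecewise affine sequential updates (Section 4).

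### 1.1 Related work

The closest work is Shen et al. (2026). They introduced the Lipschitz class, and the lower bound in Theorem 3.5 extends their two-triangle construction. Blier-Wong and Wang (2024) obtained improved thresholds under shape constraints such as monotonicity, unimodality and log-concavity. They also showed that the worst-case tail probability is the smallest e-to-p calibrator on a class. Certifying tail bounds by Lagrange multipliers is standard in moment problems (Smith, 1995).

Our tools for general moduli come from approximation theory and optimal transport. Lemma 3.2 is a symmetric case of the Korneichuk–Stechkin lemma (Korneichuk, 1991). Bagdasarov (1998, 1999) described extremal functions for kernels with several sign changes on an interval. The non-crossing argument and decomposition into chains behind Lemma 3.3 are known for transport on the line (Aggarwal et al., 1992; McCann, 1999; Delon et al., 2011), and pairing along level sets appears in Juillet (2019). We prove the versions needed for nonnegative functions on a half-line.

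In multiple testing, the upper bound under dependence is the argument of Wang and Ramdas (2022). The matching joint law adapts constructions of Hommel (1983) and Guo and Rao (2008).

## 2 Problem Setup

All probabilities are taken under the null unless stated otherwise. An e-variable is a random variable $E\ge0$ with $\mathbb E[E]\le1$. The minimax threshold of a nonempty class $\mathcal E$ is

$$T_\alpha(\mathcal E)=\inf\Big\{t\ge0:\ \sup_{E\in\mathcal E}\mathbb P(E\ge t)\le\alpha\Big\}.$$

**Definition 2.1 (Modulus).** A modulus is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(x)>0$ for $x>0$. A function $f$ *has modulus* $\omega$ if $|f(x)-f(y)|\le\omega(|x-y|)$ for all $x,y$.

Every modulus is subadditive. Finite maxima and minima of functions with modulus $\omega$ again have modulus $\omega$.

**Definition 2.2 (Density classes).** Let $\mathcal H_\omega$ consist of the nonnegative functions on $[0,\infty)$ with modulus $\omega$ and $\int(1+x)f(x)\,dx<\infty$. Let $\mathcal E_\omega$ be the e-variables with a density in $\mathcal H_\omega$. For $\omega(x)=Lx$ we write $\mathcal E_L$.

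Set

$$\Psi_\omega(\phi)=\sup_{E\in\mathcal E_\omega}\mathbb E[\phi(E)],\qquad \bar P_\omega(t)=\Psi_\omega(\mathbf 1_{[t,\infty)}).$$

Densities in $\mathcal H_\omega$ are bounded by $1+\omega(1)$, so the nonincreasing function $\bar P_\omega$ is continuous. Hence

$$\bar P_\omega(t)\le\alpha\iff t\ge T_\alpha(\mathcal E_\omega).\tag{2}$$

In multiple testing, we observe $E_1,\dots,E_K$ and fix thresholds $t_1\ge\dots\ge t_K>0$. Let $R$ be the largest $k$ for which at least $k$ e-values reach $t_k$, or zero if there is none. The step-up rule rejects the $R$ largest e-values. Its FDR is the expectation of the number of rejected true nulls divided by $R\vee1$.

## 3 Rejection Thresholds under Continuity Constraints

We first solve the Lipschitz problem algebraically. We then treat general moduli and derive closed forms.

### 3.1 Exact Thresholds under Lipschitz Densities

Call a real triple $(z,c,r)$ *admissible* if $0<c<r$ and $z\le c$. For such a triple, define

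$$a=z_+,\qquad b=\max\{a,\,2c-r\},\qquad t=\frac{cr+b(b-z)}{c+r-z},$$

$$S_j=a^j+b^j-2c^j+r^j,\qquad Q=(r-t)^2-2(c-t)^2.$$

**Theorem 3.1 (Exact Lipschitz threshold).** *The class $\mathcal E_L$ is nonempty if and only if $L\ge2/9$. For every such $L$ and every $\alpha\in(0,1)$, exactly one admissible triple satisfies*

$$S_2=\frac2L,\qquad S_3=\frac6L,\qquad Q=\frac{2\alpha}L.\tag{3}$$

*For this triple,*

$$T_\alpha(\mathcal E_L)=t.$$

*Every $E\in\mathcal E_L$ satisfies $\mathbb P(E\ge t)\le\alpha$, with equality if and only if its density is*

$$f^*(x)=L\big[(a-x)_++(b-x)_+-2(c-x)_++(r-x)_+\big].\tag{4}$$

*If $L\ge4/9$, then $T_\alpha(\mathcal E_L)<T_\alpha^{(L)}$ for every $\alpha\in(0,1)$.*

*Proof sketch.* The equations (3) give $f^*$ mass one, mean one and tail mass $\alpha$. We integrate $x-z/2-\frac12(c+r-z)\mathbf 1\{x\ge t\}$ by parts against an arbitrary density. The formula for $t$ gives the resulting primitive the same sign as $(f^*)'$, so $f^*$ minimizes the integral. Appendix A.1 contains the full proof.

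The theorem also gives a piecewise rational parametrization of all optimal thresholds. As $(z,c,r)$ ranges over the admissible triples,

$$\big(\alpha,\ L,\ T_\alpha(\mathcal E_L)\big)=\left(\frac Q{S_2},\ \frac{2S_3^2}{9S_2^3},\ \frac{3tS_2}{S_3}\right).$$

For example, $(0,1,2)$ gives $T_{7/9}(\mathcal E_1)=2/3$. Taking $z=c$ gives $T_\alpha(\mathcal E_{2/9})=3(1-\sqrt\alpha)$.

### 3.2 Exact Thresholds under a General Modulus

Write

$$J(\ell)=\int_0^\ell x\,\omega(x)\,dx,\qquad A(\ell)=\frac{\ell^2\omega(\ell)-J(\ell)}4.$$

For $0\le x\le\ell$, let

$$h_\ell(x)=\tfrac12\omega(\ell)+\tfrac12\operatorname{sgn}(\ell-2x)\,\omega(|\ell-2x|).$$

Extend $h_\ell$ by $\omega(\ell)$ on the left and by zero on the right.

**Lemma 3.2 (Reflection inequality).** *If $f$ has modulus $\omega$ on $[0,\ell]$, then*

$$\int_0^\ell(x-\ell/2)f(x)\,dx\ge-J(\ell)/4.$$

*The function $h_\ell$ has modulus $\omega$ and attains equality. On $[0,\infty)$ it has mass $\ell\omega(\ell)/2$ and first moment $A(\ell)$.*

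Let $\ell_1\omega(\ell_1)=2$ and $m_\omega=A(\ell_1)$. Since $x-\ell_1/2>0$ beyond $\ell_1$, the lemma shows that $m_\omega$ is the smallest mean of a density in $\mathcal H_\omega$. Thus $\mathcal E_\omega$ is nonempty exactly when $m_\omega\le1$. For the Lipschitz modulus, $m_\omega=\sqrt2/(3\sqrt L)$.

Below, piecewise affine functions have finitely many pieces and may jump. Let $g$ be piecewise affine on $[0,\infty)$ with positive final slope, and put $G(x)=\int_0^xg$. Apart from finitely many exceptional levels $y$, the set $\{G=y\}$ consists of finitely many positive points at which $g$ is continuous and nonzero. Call such a point *up* if $g>0$ there and *down* otherwise. The two types alternate, and the last point is up. Define

$$C_g(y)=\min_\pi\sum_{d\text{ down}}\omega(|d-\pi(d)|),$$

where $\pi$ ranges over the injections from the down points to the up points of level $y$. An empty sum is zero.

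**Lemma 3.3 (Level-set identity).** *For every such $g$,*

$$\sup_{f\in\mathcal H_\omega}\Big(-\int_0^\infty gf\Big)=\int_{\mathbb R}C_g(y)\,dy.$$

**Theorem 3.4 (Exact worst-case expectation).** *Suppose $m_\omega<1$. Let $\phi\ge0$ be piecewise affine with final slope $\sigma$, and put $g_{u,v}(x)=u+vx-\phi(x)$. Then*

$$\Psi_\omega(\phi)=\inf_{u\in\mathbb R,\ v>\sigma}\left\{u+v+\int_{\mathbb R}C_{g_{u,v}}(y)\,dy\right\},\tag{5}$$

*and the objective is convex in $(u,v)$.*

*Proof sketch.* The variables $u$ and $v$ are multipliers for the mass and mean constraints. Lemma 3.3 solves the remaining optimization over functions. Appendices A.2–A.4 prove the two lemmas and the theorem.

For $\phi=\mathbf 1_{[t,\infty)}$, the integrand is elementary. The equation

$$ux+vx^2/2-(x-t)_+=y$$

has $n\le4$ positive roots $x_1<\dots<x_n$, each solving a quadratic. With $\omega_{ij}=\omega(x_j-x_i)$,

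$$C_{g_{u,v}}(y)=\begin{cases}0,&n\le1,\\ \omega_{12},&n=2,\\ \min\{\omega_{12},\omega_{23}\},&n=3,\\ \min\{\omega_{12}+\omega_{34},\ \omega_{14}+\omega_{23}\},&n=4.\end{cases}$$

Equations (2) and (5) therefore determine $T_\alpha(\mathcal E_\omega)$ at every level. Each pair $(u,v)$ gives an upper bound on the type-I error, so inexact minimization preserves validity.

### 3.3 Closed-Form Thresholds

At the levels common in testing, no optimization is needed to get close to the optimum. Define $\ell=\ell(\alpha)$ and $w=w(\alpha)$ by

$$\tfrac12\ell\,\omega(\ell)=1-\alpha,\qquad \int_0^w\omega(x)\,dx+\tfrac12w\,\omega(w)=\alpha.$$

Both left sides increase continuously and strictly from zero to infinity. Put

$$B(w)=\tfrac34\big(w^2\omega(w)+J(w)\big),\qquad s_\alpha=\frac{1-A(\ell)-B(w)}\alpha.$$

**Theorem 3.5 (Closed-form threshold).** *If $s_\alpha\ge\ell+w$, then*

$$s_\alpha\le T_\alpha(\mathcal E_\omega)\le s_\alpha+\delta_\alpha,\qquad \delta_\alpha=\frac{w^2}{2s_\alpha-\ell}.$$

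*In particular, $s_\alpha+\delta_\alpha$ is a valid threshold. If $m_\omega<1$, the hypothesis holds for all sufficiently small $\alpha$.*

*Proof sketch.* The lower bound combines $h_\ell$ with a tail bump of width $2w$. For the upper bound, we pair the rising half of that bump with an interval of length $2\delta_\alpha$ just below the threshold. See Appendix A.5.

In the Lipschitz case,

$$\ell=\sqrt{2(1-\alpha)/L},\qquad w=\sqrt{\alpha/L},\qquad s_\alpha=T_\alpha^{(L)}-\sqrt{\alpha/L}.$$

The hypothesis becomes $\sqrt L\ge\frac{\sqrt2}3(1+2\alpha)\sqrt{1-\alpha}+2\alpha^{3/2}$. It holds, for instance, whenever $L\ge4/9$ and $\alpha\le0.1$.

**Corollary 3.6 (Small-$\alpha$ expansions).** *Fix a modulus with $m_\omega<1$ and let $\alpha\downarrow0$.*

*(i) If $\omega(x)=Lx$, then $0\le s_\alpha+\delta_\alpha-T_\alpha(\mathcal E_L)=O(\alpha^{7/2})$. In particular,*

$$T_\alpha(\mathcal E_L)=T_\alpha^{(L)}-\sqrt{\frac\alpha L}+\frac{\alpha^2}{2L(1-m_\omega)}+O(\alpha^3).$$

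*(ii) If $\omega(x)=Lx^\beta$ with $0<\beta\le1$, then $m_\omega=\frac{1+\beta}{2(2+\beta)}(2/L)^{1/(1+\beta)}$ and*

$$T_\alpha(\mathcal E_\omega)=\frac{1-m_\omega(1-\alpha)^{\frac{2+\beta}{1+\beta}}}\alpha-\frac{3(1+\beta)}{2(2+\beta)}\left(\frac{2(1+\beta)\alpha}{(3+\beta)L}\right)^{\frac1{1+\beta}}+O\Big(\alpha^{\frac{3+\beta}{1+\beta}}\Big).$$

By (i), the value $T_\alpha^{(L)}-\sqrt{\alpha/L}$ suggested by the two-triangle construction is itself invalid for small $\alpha$.

General moduli can also improve the leading term. An $L$-Lipschitz density bounded by $M$ has modulus $\min\{Lx,M\}$. If $\alpha\le M^2/L\le2(1-\alpha)$, substitution gives $\ell=2(1-\alpha)/M$, $w=\sqrt{\alpha/L}$ and

$$s_\alpha=\frac1\alpha\left(1-\frac{(1-\alpha)^2}{2M}-\frac{M^3}{24L^2}\right)-\sqrt{\frac\alpha L}.\tag{6}$$

**Unified view.** Markov's inequality bounds the rejection indicator by a line. Under a continuity constraint, the line may fall below the indicator in places, because density there forces density at nearby points where the line lies above it. Lemma 3.3 computes the exact cost of doing so.

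## 4 Applications of the Exact Calibration

Throughout this section, $m_\omega<1$. The proofs are in Appendix A.7.

### 4.1 Multiple Testing

**Proposition 4.1 (Step-up rules).** *Suppose every true-null e-variable belongs to $\mathcal E_\omega$.*

*(i) If the e-variables are independent and $K_0$ nulls are true, the thresholds $t_k=T_{k\alpha/K}(\mathcal E_\omega)$ give $\mathrm{FDR}\le\alpha K_0/K$.*

*(ii) For arbitrary thresholds, let $\phi(x)=\max\{1/k:x\ge t_k\}$, with $\max\emptyset=0$. Over all sets of true nulls and all joint laws,*

$$\sup\mathrm{FDR}=\min\{1,\ K\Psi_\omega(\phi)\}.$$

For $\mathcal E_L$ with $L\ge4/9$, every threshold in (i) is strictly below its counterpart in the e-LC procedure of Shen et al. Part (ii), together with (5), gives a necessary and sufficient condition for FDR control under arbitrary dependence.

### 4.2 Sequential Inference

Suppose the law of each $E_n$, given the past, belongs to $\mathcal E_\omega$, and let $\phi\ge0$ satisfy $0<\Psi_\omega(\phi)<\infty$. As in Shen et al. (2026, Lemma 4.3), the product $\prod_{j\le n}\phi(E_j)/\Psi_\omega(\phi)$ is a nonnegative supermartingale. By the definition of $\Psi_\omega$, no smaller normalizer works for the whole class. Theorem 3.4 evaluates this normalizer for every piecewise affine update. For their thresholded linear update it has a closed form.

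**Proposition 4.2 (Exact sequential normalizer).** *For $L>2/9$ and $\tau\ge0$,*

$$\sup_{E\in\mathcal E_L}\mathbb E(E-\tau)_+=1-\frac{\sqrt2}{3\sqrt L}\Big[1-\big(1-\tau\sqrt{L/2}\big)_+^3\Big].$$

This covers all of $\mathcal E_L$ and all $\tau$. The explicit calibration of Shen et al. concerns the subclass with $f(0)=0$ and requires $\tau\le1/\sqrt{2L}$.

## 5 Numerical Illustration

The table evaluates the bounds of Theorem 3.5, rounded outward.

| Modulus | $\alpha$ | $1/\alpha$ | Threshold (1) | Interval containing the optimum |
|---|---|---|---|---|
| $4x/9$ | 0.10 | 10 | 3.963 | [3.488, 3.534] |
| $4x/9$ | 0.05 | 20 | 6.905 | [6.569, 6.580] |
| $x$ | 0.05 | 20 | 11.270 | [11.046, 11.049] |
| $10.72x$ | 0.05 | 20 | 17.334 | [17.265, 17.266] |
| $\min\{10.72x,\,1.085\}$ | 0.05 | 20 | 17.334 | [11.604, 11.605] |

The last two classes contain the likelihood ratio $e^{X-1/2}$ with $X\sim\mathcal N(0,1)$, an example of Shen et al. Adding the height bound through (6) raises the reduction from $1/\alpha$ from about 14% to about 42%. This particular law is also unimodal, so the threshold 10 of Blier-Wong and Wang applies to it. The thresholds in the table need no shape assumption.

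## 6 Discussion

Theorem 3.1 settles the threshold problem for Lipschitz densities, and Theorem 3.4 reduces the problem for any concave modulus to two real variables. Within the Lipschitz class, the gain over (1) is modest when $\alpha/L$ is small, and our results show that no further gain is possible there. Larger reductions require more information, such as a height bound.

We assume throughout that the modulus is known. Estimating it with error control, and finding exact thresholds under bounds on higher derivatives, are not addressed here.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

The nonemptiness criterion was derived from Lemma 3.2, which is proved independently in A.2.

**The candidate density.** For an admissible triple, $0\le a\le b\le c<r$ and

$$c-t=(c-b)\frac{c+b-z}{c+r-z}.\tag{7}$$

The fraction lies in $(0,1)$. Hence either $b<t<c$ or $b=t=c$.

The function (4) has slopes $-L,0,L,-L$ on $(0,a),(a,b),(b,c),(c,r)$ and vanishes beyond $r$. Its value on $[a,b]$ is $L(b-2c+r)\ge0$, which is zero if $a<b$. So $f^*$ is nonnegative and $L$-Lipschitz, and $f^*(t)>0$. Integration gives

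$$\int f^*=\frac{LS_2}2,\qquad\int xf^*=\frac{LS_3}6,\qquad\int_t^\infty f^*=\frac{LQ}2.\tag{8}$$

In particular, $S_2,S_3,Q>0$ and $S_3\ge3tQ$.

**Existence.** Set $r=1$, fix $c\in[1-\sqrt\alpha,1)$, and put $b_0=(2c-1)_+<c$. For $z\le b_0$, we have $b=b_0$, and (7) reads

$$c-t=(c-b_0)\Big(1-\frac{1-b_0}{c+1-z}\Big).$$

For $b_0\le z\le c$, we have $b=z$ and $t=c/(c+1-z)$. Thus $t$ increases strictly from $b_0$ to $c$ as $z$ runs from $-\infty$ to $c$.

Since

$$Q=2(1-c)^2-(t-2c+1)^2,\tag{9}$$

$Q$ decreases strictly in $z$, while $S_2$ is nondecreasing. As $z\to-\infty$, we have $a=0$ and $t\to b$, so $Q/S_2\to1$ by (8). At $z=c$, we have $Q/S_2=(1-c)^2\le\alpha$. There is therefore a unique $z(c)\le c$ with $Q/S_2=\alpha$. Joint continuity and strict monotonicity make $z(c)$ continuous.

Along this curve, let $\Lambda(c)=2S_3^2/(9S_2^3)$. At $c=1-\sqrt\alpha$, we have $z=c$ and $S_2=S_3=1$, so $\Lambda=2/9$. As $c\uparrow1$, (9) gives $S_2=Q/\alpha\to0$, while $t\ge2c-1\to1$. Since $S_3\ge3t\alpha S_2$,

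$$\Lambda(c)\ge2\alpha^2t^2/S_2\longrightarrow\infty.$$

Choose $c$ with $\Lambda(c)=L$ and multiply the triple by $3S_2/S_3$. By homogeneity, the new triple satisfies (3).

**Optimality.** Take any solution of (3), and set

$$\nu=\frac{c+r-z}2>0,\qquad g(x)=x-\frac z2-\nu\mathbf 1\{x\ge t\},$$

$$H(x)=\begin{cases}x(x-a)/2,&0\le x\le a,\\0,&a\le x\le b,\\(x-b)(x+b-z)/2,&b\le x\le t,\\(x-c)(x-r)/2,&t\le x\le r.\end{cases}$$

The definition of $t$ is equivalent to $(t-b)(t+b-z)=(t-c)(t-r)$, so $H$ is continuous. The formulas also show that:

- $H$ vanishes at $0,a,b,r$, and $H'=g$ almost everywhere on $(0,a)\cup(b,r)$;
- $H<0$ on $(0,a)\cup(c,r)$, and $H>0$ on $(b,c)$;
- $g>0$ and $f^*=0$ on $Z=(a,b)\cup(r,\infty)$.

For $E\in\mathcal E_L$ with density $f$, integration by parts yields

$$\int_0^\infty gf=\int_Zgf-\int_0^rHf'\ \ge\ -L\int_0^r|H|=\int_0^\infty gf^*.\tag{10}$$

By (3) and (8), this says

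$$\nu\big(\mathbb P(E\ge t)-\alpha\big)\le\mathbb E[E]-1\le0.$$

Hence $t$ is valid. Every smaller threshold is invalid, because $f^*$ has tail mass $\alpha$ at $t$ and $f^*(t)>0$.

**Uniqueness.** If $\mathbb P(E\ge t)=\alpha$, then equality holds in (10). So $f=0$ on $Z$, and $f'=L\operatorname{sgn}H$ almost everywhere off $Z$. This forces $f=f^*$.

Two solutions of (3) therefore have the same $t$ and $f^*$. If $f^*$ has an increasing part, its graph determines $b,c,r$. Then $z(t-b)=t(c+r)-cr-b^2$ determines $z$. Otherwise $z=c=t$, and $r$ is the right endpoint of the support.

**Strict improvement.** Let $L\ge4/9$ and $\ell=\sqrt{2(1-\alpha)/L}$, so that $T_\alpha^{(L)}=(1-A(\ell))/\alpha$. The inequality $T_\alpha^{(L)}\ge\ell$ is equivalent to $L\ge\frac29(1-\alpha)(1+2\alpha)^2$, whose right side is at most $4/9$. This settles the case $t<\ell$.

If $t\ge\ell$, Lemma 3.2 gives $\int_0^t(x-\ell/2)f^*\ge-J(\ell)/4$. Since $\int_0^tf^*=1-\alpha$, we obtain $\int_0^txf^*\ge A(\ell)$. Also $\int_t^\infty xf^*>\alpha t$. Thus $1>A(\ell)+\alpha t$, as required. ∎

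### A.2 Proof of Lemma 3.2

Reflection about $\ell/2$ gives

$$\int_0^\ell(x-\ell/2)f(x)\,dx=\int_0^{\ell/2}y\,[f(\ell/2+y)-f(\ell/2-y)]\,dy\ge-\int_0^{\ell/2}y\,\omega(2y)\,dy.$$

The right side is $-J(\ell)/4$, and $h_\ell$ gives equality. Symmetry gives its mass, and equality then gives its first moment.

Consider two points of $[0,\ell]$ at distance $d$. If they lie on the same side of $\ell/2$, subadditivity bounds the difference of $h_\ell$ by $\frac12\omega(2d)\le\omega(d)$. If they lie on opposite sides, at distances $d_1,d_2$ from $\ell/2$, the difference is $\frac12\omega(2d_1)+\frac12\omega(2d_2)\le\omega(d)$ by concavity. Extension by constants preserves the modulus. ∎

### A.3 Proof of Lemma 3.3

**Upper bound.** Let $D_y$ and $U_y$ be the down and up points of level $y$. Substituting $y=G(x)$ on each interval of strict monotonicity gives

$$-\int gf=\int_{\mathbb R}\Big(\sum_{d\in D_y}f(d)-\sum_{x\in U_y}f(x)\Big)dy.$$

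Since $f$ is nonnegative and has modulus $\omega$, the integrand is at most $C_g(y)$.

**Discretization.** Choose $N>1$ such that $g>0$ on $[N-1,\infty)$ and $G(N-1)=\max_{[0,N-1]}G$. Every level with a down point has all its points in $[0,N-1]$. In particular, $C_g$ is bounded, piecewise continuous and compactly supported.

Fix $0<\varepsilon<G(N)-G(N-1)$, and put $y_k=(k+\xi)\varepsilon$ for $k\in\mathbb Z$. The average of $\varepsilon\sum_kC_g(y_k)$ over $\xi\in[0,1)$ is $\int C_g$. We can therefore choose $\xi$ so that no $y_k$ is exceptional and

$$\varepsilon\sum_kC_g(y_k)\ge\int C_g.\tag{11}$$

Let $D$ and $U$ be the finite sets of all down and up points of these levels in $[0,N]$.

**An optimal matching preserves levels.** Injections $D\to U$ exist, since they exist level by level. Among those minimizing $\sum_d\omega(|d-\pi(d)|)$, choose one minimizing $\sum_d|d-\pi(d)|^{1/2}$. No unmatched up point lies between the endpoints of a pair, since using it would shorten the pair.

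Suppose two pairs $\{x_1,x_3\}$ and $\{x_2,x_4\}$ cross, with $x_1<x_2<x_3<x_4$.

- If $x_1,x_2$ have opposite types, use $\{x_1,x_2\}$ and $\{x_3,x_4\}$ instead. Both lengths decrease.
- If they have the same type, use $\{x_1,x_4\}$ and $\{x_2,x_3\}$. The two lengths keep their sum and move strictly apart.

By monotonicity or concavity, the first cost does not increase and the second strictly decreases. This is a contradiction.

The points strictly inside a pair are thus matched among themselves, so they include equally many points of each type. The function $\lfloor G/\varepsilon-\xi\rfloor$ changes from $k-1$ to $k$ at an up point of level $y_k$, and from $k$ to $k-1$ at a down point. It therefore has the same value just inside the two endpoints of a pair. As these endpoints have opposite types, they lie on the same level. The minimum cost is consequently $\sum_kC_g(y_k)$.

**Dual functions.** The set $U$ contains a point $x_0>N-1$. It is alone on its level and hence unmatched. Linear programming duality for the assignment problem gives numbers $p_d\in\mathbb R$ and $q_x\ge0$ with

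$$p_d-q_x\le\omega(|d-x|)\quad(d\in D,\ x\in U),\qquad\sum_Dp_d-\sum_Uq_x=\sum_kC_g(y_k).$$

Complementary slackness gives $q_{x_0}=0$. Define

$$f_\varepsilon(x)=\mathbf 1\{x\le x_0\}\max_{d\in D}\big(p_d-\omega(|x-d|)\big)_+,$$

with $f_\varepsilon=0$ if $D$ is empty. Since $f_\varepsilon(x_0)=0$, this function belongs to $\mathcal H_\omega$, is supported in $[0,N]$, and is bounded by $\omega(N)$. Moreover, $f_\varepsilon(d)\ge p_d$ on $D$ and $f_\varepsilon(x)\le q_x$ on $U$.

Let $\mu_\varepsilon$ put mass $\varepsilon$ at each point of $U$ and mass $-\varepsilon$ at each point of $D$. By (11),

$$-\int f_\varepsilon\,d\mu_\varepsilon\ge\int C_g.$$

On each of the finitely many intervals of strict monotonicity of $G$, consecutive atoms enclose $|g|$-mass exactly $\varepsilon$. Hence, as $\varepsilon\downarrow0$, the measures $\mu_\varepsilon$ have bounded total variation and converge weakly to $g(x)\,dx$ on $[0,N]$. By the Arzelà–Ascoli theorem, a subsequence of $f_\varepsilon$ converges uniformly to some $f\in\mathcal H_\omega$ supported in $[0,N]$. This limit satisfies $-\int gf\ge\int C_g$. ∎

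### A.4 Proof of Theorem 3.4

Since $\phi\ge0$, we have $\sigma\ge0$. For $v>\sigma$ and $E\in\mathcal E_\omega$ with density $f$, Lemma 3.3 gives

$$\mathbb E[\phi(E)]=u+v\,\mathbb E[E]-\int g_{u,v}f\le u+v+\int C_{g_{u,v}}.$$

The same lemma writes the right side as a supremum of affine functions of $(u,v)$, which proves convexity.

For the reverse inequality, define

$$V(p,m)=\sup\Big\{\int\phi f:\ f\in\mathcal H_\omega,\ \int f=p,\ \int xf\le m\Big\},$$

with $\sup\emptyset=-\infty$. This function is concave because $\mathcal H_\omega$ is convex. It is never $+\infty$ because $\phi$ grows at most linearly. As $m_\omega<1$, the functions $h_\ell$ with $\ell$ near $\ell_1$ show that $V$ is finite near $(1,1)$.

Let $(u,v)$ be a supergradient of $V$ at $(1,1)$, where $V(1,1)=\Psi_\omega(\phi)$. The supergradient inequality at $(\int f,\int xf)$ gives

$$u+v-\int g_{u,v}f\le\Psi_\omega(\phi)\qquad\text{for all }f\in\mathcal H_\omega.$$

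Translating a fixed compactly supported bump to infinity shows that $v\ge\sigma$. Replacing $v$ by $v+\varepsilon$ increases the left side by at most $\varepsilon$. By Lemma 3.3, the objective at $(u,v+\varepsilon)$ is at most $\Psi_\omega(\phi)+\varepsilon$. Let $\varepsilon\downarrow0$. ∎

### A.5 Proof of Theorem 3.5

Write $s=s_\alpha$ and $\delta=\delta_\alpha$. The function

$$k_w(y)=\min\{\omega(y_+),\ h_w(y-w)\}$$

has modulus $\omega$. It equals $\omega(y)$ on $[0,w]$, equals $h_w(y-w)$ on $[w,2w]$, and vanishes elsewhere. Its mass is $\alpha$, and its first moment is

$$J(w)+\tfrac12w^2\omega(w)+A(w)=B(w).$$

**Lower bound.** On $[0,\infty)$, put

$$f_\alpha(x)=h_\ell(x)+k_w(x-s).\tag{12}$$

Because $s>\ell$, the summands have disjoint supports, and their sum is their maximum. So $f_\alpha\in\mathcal H_\omega$. It has mass one, mean $A(\ell)+\alpha s+B(w)=1$, and mass $\alpha$ above $s$.

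Given $t<s$, continuity provides $q>\alpha$ with $s_q>\max\{t,\ell(q)\}$. Then $f_q$ has mass at least $q$ above $t$, so $t$ is invalid.

**Upper bound.** Put

$$t=s+\delta,\qquad\nu=t+\frac{3w}2-\frac\ell2>0,\qquad g(x)=x-\frac\ell2-\nu\mathbf 1\{x\ge t\}.$$

Then $g(t+y)=y-3w/2$ for $y\ge0$. The hypothesis gives $\delta\le w/2$, so $I=[s-\delta,t]$ lies to the right of $\ell$.

Let $f$ be the density of $E\in\mathcal E_\omega$. We compare it with $\tilde f=h_\ell+k_w(\cdot-t)$, which has mass one, mean $1+\alpha\delta$, and mass $\alpha$ above $t$.

On each of $[0,\ell]$ and $[t+w,t+2w]$, Lemma 3.2 gives $\int gf\ge\int g\tilde f$. The same holds on $[\ell,s-\delta]$ and $[t+2w,\infty)$, where $g\ge0$ and $\tilde f=0$. On the two remaining intervals,

$$\int_Ig=\delta(2s-\ell)=w^2=-\int_t^{t+w}g.$$

Take independent random variables $X,Y\ge0$ such that $t-X$ has density $g/w^2$ on $I$ and $Y$ has density $(3w/2-y)/w^2$ on $[0,w]$. Since $g$ increases on $I$, we have $\mathbb E X\le\delta$. Integration by parts gives

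$$w^2\,\mathbb E\,\omega'(Y)=\int_0^w(3w/2-y)\,\omega'(y)\,dy=\tfrac12w\,\omega(w)+\int_0^w\omega=\alpha.$$

By concavity, $\omega(Y+X)\le\omega(Y)+X\omega'(Y)$ almost surely. Therefore

$$\begin{aligned}\int_{s-\delta}^{t+w}gf&=w^2\,\mathbb E[f(t-X)-f(t+Y)]\\&\ge-w^2\,\mathbb E\,\omega(Y)-\alpha\delta=\int_{s-\delta}^{t+w}g\tilde f-\alpha\delta.\end{aligned}$$

Adding the bounds over all intervals yields

$$\mathbb E[E]-\frac\ell2-\nu\,\mathbb P(E\ge t)\ \ge\ (1+\alpha\delta)-\frac\ell2-\nu\alpha-\alpha\delta.$$

As $\mathbb E[E]\le1$, it follows that $\mathbb P(E\ge t)\le\alpha$.

Finally, as $\alpha\downarrow0$, we have $\ell\to\ell_1$, $w\to0$ and $\alpha s_\alpha\to1-m_\omega$. This proves the last assertion. ∎

### A.6 Proof of Corollary 3.6

**(i)** Here $w^2=\alpha/L$ and $s_\alpha=(1-m_\omega)/\alpha+O(1)$, so

$$\delta=\delta_\alpha=\frac{\alpha^2}{2L(1-m_\omega)}+O(\alpha^3).$$

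Set $q=\alpha+2L\delta^2$. For small $\alpha$, the density $f_q$ in (12) is well defined and rises from zero with slope $L$ on $[s_q,s_q+2\delta]$. Its mass above $s_q+2\delta$ is therefore $\alpha$, and it is positive at that point. Hence $T_\alpha(\mathcal E_L)\ge s_q+2\delta$.

Differentiating $s_\alpha=T_\alpha^{(L)}-\sqrt{\alpha/L}$ gives

$$\frac{ds_\alpha}{d\alpha}=-\frac{s_\alpha-\ell/2+3w/2}\alpha,\qquad\frac{d^2s_\alpha}{d\alpha^2}=O(\alpha^{-3}).$$

We have $q-\alpha=2\alpha\delta^2/w^2=O(\alpha^4)$ and $2\delta(s_\alpha-\ell/2)=w^2$. Taylor's theorem then gives

$$s_q+2\delta=s_\alpha+\delta-\frac{3\delta^2}w+O(\alpha^5).$$

Since $\delta^2/w=O(\alpha^{7/2})$, the upper bound of Theorem 3.5 completes the proof.

**(ii)** Direct integration gives

$$\ell^{1+\beta}=\frac{2(1-\alpha)}L,\qquad w^{1+\beta}=\frac{2(1+\beta)\alpha}{(3+\beta)L},$$

$$A(\ell)=\frac{1+\beta}{2(2+\beta)}(1-\alpha)\ell,\qquad B(w)=\frac{3(1+\beta)}{2(2+\beta)}\,\alpha w.$$

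The two explicit terms in the statement thus equal $s_\alpha$. By Theorem 3.5, the error is at most $\delta_\alpha=O(\alpha w^2)$. ∎

### A.7 Proofs of Propositions 4.1 and 4.2

**Proposition 4.1(i).** By (2), the variables $\bar P_\omega(E_i)$ are super-uniform under their nulls, and the stated rule is the Benjamini–Hochberg procedure applied to them. For independent p-values with super-uniform nulls, that procedure has FDR at most $\alpha K_0/K$ (Benjamini and Yekutieli, 2001).

**Proposition 4.1(ii).** If hypothesis $i$ is rejected, then $E_i\ge t_R$, so $1/R\le\phi(E_i)$. Summing over true nulls and taking expectations gives $\mathrm{FDR}\le K\Psi_\omega(\phi)$. The FDR is also at most one.

Conversely, let all nulls be true and fix a law $P$ from $\mathcal E_\omega$. With $t_0=\infty$, put

$$I_k=[t_k,t_{k-1}),\qquad p_k=P(I_k),\qquad\gamma=K\sum_k\frac{p_k}k=K\int\phi\,dP,\qquad\theta=\frac1{1\vee\gamma}.$$

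With probability $\theta Kp_k/k$, select a uniformly random set of $k$ coordinates and draw them from $P(\cdot\mid I_k)$. With the remaining probability $1-\theta\gamma$, select none. Draw any unselected coordinates from the normalization of $P-\theta P(\cdot\cap[t_K,\infty))$.

Each coordinate is selected for $I_k$ with probability $\theta p_k$, so its marginal law is $P$. Whenever a nonempty set is selected, the rule makes a rejection. Thus $\mathrm{FDR}\ge\theta\gamma=\min\{1,\gamma\}$. Take the supremum over $P$. ∎

**Proposition 4.2.** Let $\ell_1=\sqrt{2/L}$ and $h(x)=L(\ell_1-x)_+$. For the density $f$ of $E\in\mathcal E_L$, the difference $f-h$ is nondecreasing on $[0,\ell_1]$, is nonnegative afterwards, and has integral zero. Hence $E$ stochastically dominates the law with density $h$, and

$$\mathbb E(E-\tau)_+=\mathbb E[E]-\mathbb E\min\{E,\tau\}\le1-\int_0^\tau(1-x/\ell_1)_+^2\,dx.$$

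The right side is the stated expression. The densities (12) have mean one and converge to $h$ in $L^1$ as $\alpha\downarrow0$. Since $\min\{x,\tau\}$ is bounded, they attain the bound in the limit. ∎
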